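# UNIFORM DONSKER CLASSES AND BANACH SPACES OF TYPE 2

Claude

*Autonomous unpublished manuscript*

A class $\mathscr F$ of functions factors through a Banach space $B$ if $f(x)=\langle\psi(f),\phi(x)\rangle$ for bounded maps $\phi$ into $B$ and $\psi$ into $B^*$. When $B$ has type 2, this bounds the empirical process uniformly in the underlying law. Half-lines are known to factor in this way. We prove that half-planes, although uniform Donsker, factor through no space of nontrivial type and cannot even be separated there with a positive margin. The best margin for half-planes on the $N\times N$ grid equals 1 if $B$ has trivial type, and is $O(N^{-\alpha})$ for some $\alpha>0$ otherwise. Two characterizations follow. A regular smooth family of sets factors through type 2, on compact sets of points and parameters, if and only if its rotational curvature vanishes. Ridge functions in dimension at least 2, with a bounded right-continuous link, factor on bounded sets if and only if the link is locally Hölder. The same estimate shows that $B$ has nontrivial type exactly when circular means on the sphere, as operators on $L^2(S^2;B)$, are Hölder continuous near the equator.

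*Key words and phrases.* Empirical process, factorization, half-planes, margin, Rademacher type, Radon transform, uniform Donsker class, Vapnik–Chervonenkis class.

## 0. Introduction

Two theories give a central limit theorem in infinite dimensions under a second moment condition. Hoffmann-Jørgensen and Pisier (1976) obtain it for square integrable random vectors in a separable Banach space of type 2. Empirical process theory obtains it for classes satisfying a uniform entropy condition. Sheehy and Wellner [(1992), Theorem 2.3] show that for such classes, subject to measurability, the convergence is uniform over any model on which the envelope is uniformly square integrable. The envelope thus plays the part of the norm in a space of type 2.

Is there really such a space? For a Vapnik–Chervonenkis (VC) class $\mathscr C$, Pisier (1984) proved that the natural *operator* from signed measures to $l^\infty(\mathscr C)$ has type 2. For half-lines this operator passes through a *space* of type 2, by the work of James (1978) and of Pisier and Xu (1987). If the same held for all VC classes, their distribution-free bounds would be instances of the type 2 inequality. Every VC class would also be a class of large-margin linear classifiers in a space where such classifiers can be learned.

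We show that this fails for half-planes, even if type 2 is weakened to type $p>1$ and exact representation to separation with a margin. In fact half-planes detect nontrivial type, just as half-lines detect superreflexivity. The obstruction is curvature rather than entropy: orthants in any dimension do factor through type 2.

For Hilbert space, limits on the margins of VC classes were found by Ben-David, Eiron and Simon (2002), and polynomially small margins for planar configurations by Hatami, Hosseini and Lovett (2020). The work closest to our method is Lafforgue (2009). He estimated averages over lines in a *non-Archimedean* plane, in any space of nontrivial type, by a fast Fourier transform. Our induction on digits is modelled on his. His proof uses characters of a finite group of translations, which the real line lacks. We use narrow frequency bands instead, arranged so that the resulting errors contract along with the main term. Related Archimedean estimates for uniformly convex spaces are due to Oppenheim (2023) and de Laat and de la Salle (2023).

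Section 1 fixes terminology and collects the positive results. Section 2 states the main theorems, Section 3 treats smooth families and ridge functions, and Section 4 gives applications. The central estimate is proved in Section 5, and the remaining proofs are in Section 6.

## 1. Classes that factor through type 2

Banach spaces are real and nonzero unless stated otherwise, and $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs. Let $\tau_n(B)$ be the least $\tau$ such that

$$E\Big\|\frac1n\sum_{i=1}^n\varepsilon_iv_i\Big\|^2\le\tau^2\,\frac1n\sum_{i=1}^n\|v_i\|^2\qquad\text{for all }v_1,\dots,v_n\in B.\tag{1.1}$$

Then $B$ has type 2 if and only if $T(B)\equiv\sup_n\sqrt n\,\tau_n(B)<\infty$. It has *nontrivial type* if it has Rademacher type $p$ for some $p>1$. We use the following alternative; see also Ledoux and Talagrand [(1991), Chapter 9].

**THEOREM 1.1** [Pisier (1973)]. *If $B$ has nontrivial type, then $\tau_n(B)\to0$. Otherwise $B$ contains a $(1+\delta)$-isomorphic copy of $l_1^m$ for every $m$ and every $\delta>0$.*

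**DEFINITION 1.1.** A class $\mathscr F$ of real functions on $A$ *factors through* $B$ if there are bounded maps $\phi:A\to B$ and $\psi:\mathscr F\to B^*$ with $f(x)=\langle\psi(f),\phi(x)\rangle$ for all $f$ and $x$. We write $\mathscr F\in\mathrm T_2$ if $B$ can be taken of type 2. Sets are identified with their indicators. No measurability is required of $\phi$ or $\psi$.

If $\mathscr F\in\mathrm T_2$, there is a constant $M$ such that

$$E\sup_{f\in\mathscr F}\Big|\sum_{i=1}^n\varepsilon_if(x_i)\Big|\le M\sqrt n\qquad\text{for all }n\text{ and }x_1,\dots,x_n.\tag{1.2}$$

For measurable $\mathscr F$, symmetrization then gives $E\|\sqrt n(\mathbb P_n-P)\|_{\mathscr F}\le2M$ for every $n$ and $P$. For classes of sets, (1.2) is equivalent to the VC property [Pisier (1984)]. Measurable VC classes are uniform Donsker [Giné and Zinn (1991), Sheehy and Wellner (1992)].

**DEFINITION 1.2.** The *margin* $\gamma_B(\mathscr C)$ of a class of subsets of $A$ is the supremum of the numbers $\gamma\ge0$ for which there are $\phi(x)\in B$ and $\psi(C)\in B^*$ of norm at most 1, and real numbers $t_C$, with

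$$\langle\psi(C),\phi(x)\rangle\ge t_C+\gamma\quad(x\in C),\qquad\langle\psi(C),\phi(x)\rangle\le t_C-\gamma\quad(x\notin C).$$

The margin is at most 1 if $\mathscr C$ contains a nonempty proper subset. It is unchanged when sets are replaced by their complements, and it is positive if $\mathscr C$ factors through $B$. By James (1972), the margin of the half-lines on $\{1,\dots,N\}$ tends to zero as $N\to\infty$ exactly when $B$ is superreflexive.

**DEFINITION 1.3.** A family $\{C_\theta\}$ is a *comparison family* if the relation $x\in C_\theta$ is a fixed Boolean combination of finitely many relations $g_j(x)\le h_j(\theta)$, with arbitrary real functions $g_j,h_j$.

**PROPOSITION 1.1.** *Every comparison family belongs to $\mathrm T_2$.*

This covers orthants, boxes and polytopes with a prescribed finite set of normals. For one comparison it is the result of James and of Pisier and Xu. The general case follows by iterating a vector-valued form of the Pisier–Xu construction. We claim no novelty for that construction, but include a proof in Section 6.

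## 2. Half-planes

Let $\mathscr H$ be the class of closed half-planes and $\mathscr H_N$ its trace on $\{1,\dots,N\}^2$, $N\ge2$. For $F:S^2\to B$, let $\mathsf M_tF(v)$ be the mean of $F$ over the circle $\{u:\langle u,v\rangle=t\}$. Each $\mathsf M_t$ is a contraction of $L^2(S^2;B)$, where $S^2$ carries the uniform probability.

**THEOREM 2.1.** *For a Banach space $B$, the following are equivalent:*

(A) *$B$ has nontrivial type.*

(B) *$\gamma_B(\mathscr H_N)<1$ for some $N$.*

(C) *$\gamma_B(\mathscr H_N)=O(N^{-\alpha})$ for some $\alpha>0$.*

(D) *There are $C,\beta>0$ such that $\|\mathsf M_t-\mathsf M_{t'}\|\le C|t-t'|^\beta$ on $L^2(S^2;B)$ for all $t,t'\in[-1/2,1/2]$.*

*In particular, $\mathscr H$ factors through no space of nontrivial type.*

PROOF. Clearly (C) implies (B). Suppose (A) fails. By Theorem 1.1 we can send the grid points to unit vectors that are almost isometrically the basis of $l_1^{N^2}$. The Hahn–Banach theorem then realizes every sign pattern with margin close to 1. So (B) fails.

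To see that (D) also fails, let $F(u)\in L^1(S^2)$ be the uniform density on a small cap centred at $u$. For $t\ne t'$ and small enough caps, the densities $\mathsf M_tF(v)$ and $\mathsf M_{t'}F(v)$ have disjoint supports. Approximate $F$ by a function with values in the span of finitely many disjoint indicators, and transfer this copy of $l_1^m$ to $B$. This gives $\|\mathsf M_t-\mathsf M_{t'}\|=2$.

The substance of the theorem is that (A) implies (C) and (D). The first implication follows from Theorem 2.2 below, and the second is proved in Section 6. □

**THEOREM 2.2.** *There is an absolute constant $C$ such that, if $\tau_n(B)\le1/4$, then*

$$\gamma_B(\mathscr H_N)\le C\,5^n\,N^{-1/(40n)}\qquad\text{for all }N\ge2.\tag{2.1}$$

If $T(B)\le T$, we may take $n=\lceil16T^2\rceil$, so the exponent is at least $1/(680T^2)$. This order is optimal. Indeed, $\mathscr H_N$ has $m\le N^4$ members, and the map $\phi(x)=m^{-1/q}(2\cdot1_H(x)-1)_{H\in\mathscr H_N}$ gives $\gamma_{l_q}(\mathscr H_N)\ge N^{-4/q}$. On the other hand, $T(l_q)\le\sqrt q$ for $q\ge2$.

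Condition (D) has a separate history. Its Hilbert space case underlies Lafforgue's (2008) strong property (T). De la Salle (2016) showed that (D), with $t'=0$, is the estimate needed for the Banach version of that property for $SL(3,\mathbb R)$. He verified it for spaces of type $p$ and cotype $q$ with $1/p-1/q<1/4$, and for certain spaces derived from these. We know of no earlier proof for all spaces of nontrivial type.

## 3. Smooth families and ridge functions

Let $A\subset\mathbb R^d$ and $\Theta\subset\mathbb R^m$ be open, let $\Phi\in C^\infty(A\times\Theta)$, and set $C_\theta=\{x:\Phi(x,\theta)\ge0\}$.

**DEFINITION 3.1.** The family is *regular* if $\nabla_x\Phi$ and $\nabla_\theta\Phi$ are both nonzero wherever $\Phi=0$. It is *curved* at a zero of $\Phi$ if

$$u^T\Phi_{x\theta}\,v\ne0\qquad\text{for some }u\perp\nabla_x\Phi,\ v\perp\nabla_\theta\Phi.$$

This bilinear form underlies the rotational curvature of Phong and Stein (1986). We say that the rotational curvature *vanishes* if the family is nowhere curved.

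**THEOREM 3.1.** *For a regular family, the following are equivalent. In* (B)–(D), *$\mathscr C$ ranges over the classes $\{C_\theta\cap A_0:\theta\in\Theta_0\}$ of subsets of $A_0$, with $A_0\subset A$ and $\Theta_0\subset\Theta$ compact.*

(A) *The family is nowhere curved.*

(B) *Every $\mathscr C$ is a comparison family.*

(C) *Every $\mathscr C$ belongs to $\mathrm T_2$.*

(D) *Every $\mathscr C$ has positive margin in some space of nontrivial type.*

PROOF. Proposition 1.1 shows that (B) implies (C), and (C) implies (D) trivially.

Being curved is unaffected by separate changes of coordinates in $x$ and $\theta$, and by multiplying $\Phi$ by a positive smooth function. Near a zero of $\Phi$, taken as origin, we may therefore assume that $x=(\xi,y)$ and $\Phi=y-G(\xi,\theta)$. By regularity, $b=G(0,\theta)$ can be completed to coordinates $\theta=(\alpha,b)$. Now replace $y$ by the coordinate $y'$ defined by $y=G(\xi,0,y')$. In the new coordinates,

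$$\Phi=y-G(\xi,\alpha,b),\qquad G(0,\alpha,b)=G(\xi,0,b)=b.\tag{a}$$

Suppose (A) holds. Testing with $u=(e_i,G_{\xi_i})$ and $v=(e_j,-G_{\alpha_j}/G_b)$ gives $\partial_{\xi_i}(G_{\alpha_j}/G_b)=0$ near the origin. Since $G_{\alpha_j}=0$ at $\xi=0$, it follows that $G=b$. Thus every point of $A\times\Theta$ has a neighbourhood $U\times V$ on which the relation $\Phi\ge0$ is constant or a single comparison. The conditions $x\in U$ and $\theta\in V$ are themselves comparisons. A finite cover of $A_0\times\Theta_0$ gives (B).

Suppose instead that the family is curved at the origin. By (a), $G=b+\xi^TH(\xi,\alpha,b)\alpha$ with $H$ continuous and $H(0)\ne0$. Choose $u,v$ with $u^TH(0)v=1$. For real $s,y,a,b$,

$$r^{-2}\,\Phi\big((rsu,r^2y),(rav,r^2b)\big)\to y-as-b\qquad\text{as }r\to0.\tag{b}$$

Up to complementation, each member of $\mathscr H_N$ is cut out by an inequality $y>as+b$ whose boundary misses the grid. By (b), these finitely many sign patterns all occur on one set of $N^2$ points, with points and parameters arbitrarily near the origin. Hence $\gamma_B(\mathscr C)\le\inf_N\gamma_B(\mathscr H_N)$ when $A_0,\Theta_0$ are compact neighbourhoods of the origin. By Theorem 2.1, (D) fails. □

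For translates of a body $\{r\ge0\}$ we have $\Phi=r(x-\theta)$. The form in Definition 3.1 is then a nonzero multiple of the second fundamental form of the boundary. So in dimension $d\ge2$ the translates of a ball, or of any smooth convex body, factor through no space of nontrivial type. The translates of a polytope belong to $\mathrm T_2$.

We turn to functions. On the unit ball of $\mathbb R^d$, let

$$\mathscr F_{\rho,r}=\{x\mapsto\rho(\langle\theta,x\rangle+c):|\theta|\le r,\ |c|\le r\}.$$

**THEOREM 3.2.** *Let $d\ge2$ and let $\rho:\mathbb R\to\mathbb R$ be bounded and right-continuous. The following are equivalent:*

(A) *$\mathscr F_{\rho,r}\in\mathrm T_2$ for every $r$.*

(B) *For every $r$, $\mathscr F_{\rho,r}$ factors through a space of nontrivial type.*

(C) *On each compact interval, $\rho$ is Hölder continuous of some positive order.*

The proof is in Section 6. If $\rho$ is bounded, monotone and continuous, then $\mathscr F_{\rho,r}$ is a measurable VC-subgraph class [van der Vaart and Wellner (1996), Section 2.6]. It is therefore uniform Donsker by Sheehy and Wellner [(1992), Theorem 2.3]. Choosing such a $\rho$ that violates (C), we see that factorization can fail even for a uniform Donsker class that is compact in the supremum norm.

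## 4. Applications to empirical processes and classification

One might try to recover a space of type 2 by letting it depend on $P$ and allowing $\phi$ to be unbounded. Neither helps.

**THEOREM 4.1.** *Let $P$ be a law on $\mathbb R^2$ that is not singular with respect to Lebesgue measure. Let $J:B\to l^\infty(\mathscr H)$ be a bounded linear map whose range contains $\delta_x-P$ for $P$-almost every $x$. Then $B$ has trivial type.*

PROOF. Let $A_M$ be the set of $x$ such that $\delta_x-P=Jv$ for some $v$ with $\|v\|\le M$. For some $M$, the closure of $A_M$ has positive Lebesgue measure. Near a density point of this closure, $A_M$ contains homothetic copies of arbitrarily small perturbations of the $N\times N$ grid. A small enough perturbation retains every trace in $\mathscr H_N$. Using the functionals $v\mapsto(Jv)(H)$ and the thresholds $1/2-P(H)$, we obtain $\gamma_B(\mathscr H_N)\ge1/(2M\|J\|)$ for all $N$. Theorem 2.1 completes the proof. □

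In classification, the unit ball of $B^*$, acting on that of $B$, has finite shattering dimension at every scale exactly when $B$ has nontrivial type [Mendelson and Schechtman (2004)]. Theorem 2.1 therefore says that no feature map into such a space gives all planar linear classifiers a common positive margin.

The usual margin bound for a sample of size $m$ has order $m^{-1/2}T(B)/\gamma$. Its constant cannot be kept bounded even if $B$ is chosen anew for each grid.

**COROLLARY 4.1.** *There is an absolute $c>0$ such that, for every $B$ of type 2 and every $N\ge2$,*

$$T(B)\ge c\,(\log N)^{1/4}\,\gamma_B(\mathscr H_N).$$

PROOF. Put $n=\lceil16T(B)^2\rceil\le17T(B)^2$. If $n\ge\sqrt{\log N}/20$, use $\gamma_B(\mathscr H_N)\le1$. Otherwise (2.1) gives $\gamma_B(\mathscr H_N)\le C\exp(-0.4\sqrt{\log N})$, and we use $T(B)\ge1$. □

The space $l_q$ with $q$ of order $\log N$ attains a ratio $T/\gamma$ of order at most $(\log N)^{1/2}$. We have not determined the correct power of the logarithm.

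## 5. Proofs for Section 2: Main steps

Fix $n$ and put $K=100^n$. Define finite sets $S_k\subset[0,1/99]$ by

$$S_0=\{0\},\qquad S_k=\{100^{-i}+x'/K:\ 1\le i\le n,\ x'\in S_{k-1}\}.$$

In base 100, a point of $S_k$ has exactly one digit 1 in each of $k$ consecutive blocks of $n$ digits, and all its other digits are 0. We write $\operatorname{av}_x$ for the average over $S_k$. Both remaining parts of Theorem 2.1 rest on the following estimate for averages along lines.

**THEOREM 5.1.** *Suppose that $\tau_n(B)\le1/4$. Let $w$ be a smooth real function supported in $[-2,2]$ with $\int w=0$. Let $k\ge1$ and $L=K^{2k}$. For bounded strongly measurable $f:S_k\times[-L,3L]\to B$, set*

$$Rf(a,b)=\operatorname{av}_x\int w(s)f(x,ax+b+s)\,ds,\qquad a,b\in[0,L].$$

*Then*

$$\|Rf\|_2\le C_w\,(K2^{-k})^{1/3}\,\|f\|_2,\tag{5.1}$$

*where both norms refer to uniform probability measures and $C_w$ depends only on $w$.*

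We first treat a group of isometries that is close to a character over a bounded range of times. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,1\}$, and put

$$\Lambda_k=\sum_{l=1}^{nk}\xi_l100^l\in[0,2K^k].$$

**LEMMA 5.1.** *Let $Y$ be a complex Banach space with $\tau_n(Y)\le1/4$. Let $(V_s)_{s\in\mathbb R}$ be a group of linear isometries of $Y$ with $\|V_s-e^{\mathrm i\pi s}I\|\le1/8$ for $0\le s\le K$. Then for all $k\ge0$ and $g:S_k\to Y$,*

$$E\big\|\operatorname{av}_xV_{\Lambda_kx}\,g(x)\big\|^2\le4^{-k}\operatorname{av}_x\|g(x)\|^2.$$

PROOF. The case $k=0$ is trivial. Assume the result for $k-1$, and normalize so that $\operatorname{av}_x\|g(x)\|^2=1$. Write $\Lambda_k=\lambda+K\Lambda'$, where $\lambda=\sum_{l\le n}\xi_l100^l$. Then $\Lambda'$ is independent of $\lambda$ and distributed as $\Lambda_{k-1}$. For $x=100^{-i}+x'/K$,

$$V_{\Lambda_kx}=V_{K\Lambda'100^{-i}}\;V_{\Lambda'x'}\;V_{\lambda x}.\tag{a}$$

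The number $\lambda x$ lies in $[0,K]$. It equals $\xi_i$, plus an even integer, plus a remainder in $[0,3/99]$. With $\varepsilon_i=(-1)^{\xi_i}$ we therefore have

$$\|V_{\lambda x}-\varepsilon_iI\|\le\frac18+\frac{3\pi}{99}\le\frac14.\tag{b}$$

Put $g_\lambda(x)=(V_{\lambda x}-\varepsilon_iI)g(x)$. For any $h:S_k\to Y$, set

$$W_i(h)=V_{K\Lambda'100^{-i}}\operatorname{av}_{x'\in S_{k-1}}V_{\Lambda'x'}\,h(100^{-i}+x'/K).$$

The outer factor is an isometry. So for nonrandom $h$ the induction hypothesis gives

$$\frac1n\sum_{i=1}^nE\|W_i(h)\|^2\le4^{-(k-1)}\operatorname{av}_x\|h(x)\|^2.\tag{c}$$

By (a),

$$\operatorname{av}_xV_{\Lambda_kx}\,g(x)=\frac1n\sum_i\varepsilon_iW_i(g)+\frac1n\sum_iW_i(g_\lambda).$$

For the first sum, condition on $\Lambda'$ and apply (1.1), then (c). Its $L^2$ norm is at most $\frac14\,2^{-(k-1)}$. For the second, condition on $\lambda$ and use convexity, (c) and (b). Its $L^2$ norm is also at most $\frac14\,2^{-(k-1)}$. The two bounds add to $2^{-k}$. □

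The hypothesis of Lemma 5.1 does not involve $k$. This is why the cost of splitting into frequency bands below is paid only once.

PROOF OF THEOREM 5.1. Complexify $B$ with the norm

$$\|v+\mathrm iv'\|^2=\frac1\pi\int_0^{2\pi}\|v\cos t-v'\sin t\|^2dt,$$

and let $Y=L^2(\mathbb R;B_{\mathbb C})$. By Fubini's theorem, $\tau_n(Y)\le1/4$. Let $(U_sg)(b)=g(b+s)$. For $v\in L^1(\mathbb R)$, put

$$U(v)=\int v(s)U_s\,ds,\qquad\hat v(\zeta)=\int v(s)e^{\mathrm i\zeta s}ds.$$

Let $\mathcal N(v)$ be the least constant such that, for all $g:S_k\to Y$,

$$\frac1L\int_0^L\big\|\operatorname{av}_xU_{ax}U(v)g(x)\big\|^2da\le\mathcal N(v)^2\operatorname{av}_x\|g(x)\|^2.$$

Then $\mathcal N$ is a seminorm and $\mathcal N(v)\le\|v\|_1$. Extending $f(x,\cdot)$ by zero shows that $\|Rf\|_2\le2\mathcal N(w)\|f\|_2$. It therefore suffices to bound $\mathcal N(w)$, and we may assume that $2^k\ge K$.

Fix a Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$. Put $c_0=\min\{1,(8\pi\|\kappa'\|_1)^{-1}\}$.

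*Step 1: one band.* Suppose that $\hat v$ is supported in $[\omega-\eta,\omega+\eta]$, where

$$0<\eta\le c_0|\omega|/K,\qquad2\pi K^k\le L|\omega|.\tag{a}$$

We claim that

$$\mathcal N(v)\le\sqrt3\;2^{-k}\|v\|_1.\tag{b}$$

Let $\tilde\kappa(s)=\eta\kappa(\eta s)e^{-\mathrm i\omega s}$ and $Y_0=\{g\in Y:U(\tilde\kappa)g=g\}$. This is a closed translation-invariant subspace. It contains the range of $U(v)$, because $\tilde\kappa*v=v$. On $Y_0$,

$$\|U_t-e^{\mathrm i\omega t}I\|\le\|\tilde\kappa(\cdot-t)-e^{\mathrm i\omega t}\tilde\kappa\|_1\le\eta|t|\,\|\kappa'\|_1.$$

By (a), the group $V_s=U_{\pi s/\omega}$ on $Y_0$ satisfies the hypothesis of Lemma 5.1.

Put $D(a)=\|\operatorname{av}_xU_{ax}U(v)g(x)\|^2$. Applying the lemma to $x\mapsto U_{a_0x}U(v)g(x)$ gives, for every real $a_0$,

$$E\,D(a_0+\pi\Lambda_k/\omega)\le4^{-k}\|v\|_1^2\operatorname{av}_x\|g(x)\|^2.$$

Integrate over $a_0\in[-L,2L]$. Since $|\pi\Lambda_k/\omega|\le L$, the integral of the left side is at least $\int_0^LD(a)\,da$. This proves (b).

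*Step 2: decomposition.* Let $t=(2^k/K)^{1/3}\ge1$, write $\kappa_t(s)=t\kappa(ts)$, and set $w_t=w*(\kappa_t-\kappa_{1/t})$. Then $\hat w_t$ is supported in $\{1/t\le|\zeta|\le2t\}$, and $\|w_t\|_1\le C_w$. Since $\int\kappa=1$ and $\int w=0$,

$$\|w-w_t\|_1\le\frac{\|w'\|_1}t\int|s\kappa(s)|\,ds+\frac{\|\kappa'\|_1}t\int|sw(s)|\,ds\le\frac{C_w}t.\tag{c}$$

Take $\eta=c_0/(2tK)$. The functions $(1-|\zeta/\eta-j|)_+$, $j\in\mathbb Z$, sum to 1. Each is the Fourier transform of a modulated Fejér kernel, which has $L^1$ norm 1. They split $w_t$ into at most $CKt^2$ pieces, each of $L^1$ norm at most $\|w_t\|_1$.

Each nonzero piece has spectrum in a band with centre $\omega=j\eta$, where $|\omega|\ge1/(2t)$. Both conditions in (a) hold, the second because $4\pi t\le4\pi2^k\le K^k$. By (b) and (c),

$$\mathcal N(w)\le C_w\,(t^{-1}+Kt^22^{-k})=2C_w\,(K2^{-k})^{1/3}.\qquad\square$$

PROOF OF THEOREM 2.2. If $N<5K^2$, then $N^{-1/(40n)}\ge1/2$ and there is nothing to prove. Otherwise let $k\ge1$ be the largest integer with $5K^{2k}\le N$, and put $L=K^{2k}$. The affine map $(x,y)\mapsto(K^kx,y+L+1)$ sends

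$$\Gamma=S_k\times(\mathbb Z\cap[-L,3L])$$

into the grid. So any representation of $\mathscr H_N$ with margin $\gamma$ gives one, say $(\phi,\psi,t_H)$, for the half-planes on $\Gamma$.

Fix a smooth odd function $w$ that is nonnegative on $[0,\infty)$, is supported in $\{1\le|s|\le2\}$, and has $\|w\|_1=1$. Let $f(x,y)=\phi(x,\lfloor y\rfloor)$, which is a simple function. For $a,b\in[0,L]$, let $H=\{y\ge ax+b\}$. The point $(x,\lfloor ax+b+s\rfloor)$ lies in $H$ if $s\ge1$ and outside $H$ if $s\le-1$. Since $\int w=0$,

$$\langle\psi(H),Rf(a,b)\rangle=\operatorname{av}_x\int w(s)\big(\langle\psi(H),f(x,ax+b+s)\rangle-t_H\big)\,ds\ge\gamma.$$

Thus $\|Rf(a,b)\|\ge\gamma$ for all $a,b$, and (5.1) gives $\gamma\le CK^{1/3}2^{-k/3}$. Finally, $K^{1/3}\le5^n$ and $\log2/(6\log100)>1/40$, so

$$2^{-k/3}\le K^{-2k/(40n)}\le(5K^2/N)^{1/(40n)}\le2N^{-1/(40n)}.\qquad\square$$

## 6. Proofs for Sections 1–3: Completion

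Fix a smooth probability density $\chi$ supported in $(0,1)$, and put $w_0(s)=\chi(s)-2\chi(2s)$.

**LEMMA 6.1.** *Let $I$ be a compact interval and $0<\beta\le1$. Let $m$ be right-continuous with $|m|\le1$ on $I+[0,h_0]$. Suppose that*

$$\Big|\int w_0(s)m(t+hs)\,ds\Big|\le Mh^\beta\qquad\text{for }t\in I,\ 0<h\le h_0.$$

*Then $|m(t)-m(t')|\le C|t-t'|^{\beta/2}$ on $I$, with $C$ depending only on $M,\beta,h_0$.*

PROOF. Let $m_h(t)=\int\chi(s)m(t+hs)\,ds$. The hypothesis says that $|m_h-m_{h/2}|\le Mh^\beta$ on $I$. By right-continuity $m_h\to m$ pointwise, so $|m-m_h|\le Ch^\beta$. Also $|m_h(t)-m_h(t')|\le\|\chi'\|_1|t-t'|/h$. Take $h=|t-t'|^{1/2}$ if this is at most $h_0$, and use $|m|\le1$ otherwise. □

PROOF OF (A) IMPLIES (D) IN THEOREM 2.1. Fix $n$ with $\tau_n(B)\le1/4$. Constants may now depend on $n$. Let $F:S^2\to B$ and $G:S^2\to B^*$ be continuous with $L^2$ norms at most 1, and put

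$$m(t)=\int\langle G(v),\mathsf M_tF(v)\rangle\,dv.$$

This function is continuous and $|m|\le1$. By density and duality, it suffices to prove a Hölder bound for $m$ on $[-1/2,1/2]$ that does not depend on $F$ and $G$. If $O$ is a uniformly distributed rotation, then

$$E\langle G(Ov),F(Ou)\rangle=m(\langle u,v\rangle)\qquad\text{for all }u,v\in S^2.\tag{a}$$

Fix $t=\cos\vartheta$ with $\pi/3\le\vartheta\le2\pi/3$. Let $u(\xi,y)$ be the point with latitude $\xi$ and longitude $\vartheta-(y+t\xi^2/2)/\sin\vartheta$. Let $v(\alpha,b)$ have latitude $-\alpha$ and longitude $(t\alpha^2/2-b)/\sin\vartheta$. Then

$$\langle u,v\rangle=-\sin\xi\sin\alpha+\cos\xi\cos\alpha\,\cos\Big(\vartheta-\frac{y-b+t(\xi^2+\alpha^2)/2}{\sin\vartheta}\Big).$$

For $|\xi|,|\alpha|\le r\le1$ and $|y|,|b|\le3r^2$, Taylor's formula gives, uniformly in $t$,

$$\langle u,v\rangle=t+y-\alpha\xi-b+O(r^4),\qquad\partial_y\langle u,v\rangle=1+O(r^2).\tag{b}$$

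For small $h>0$, let $k\ge1$ be the largest integer with $hK^{5k}\le1$. Put $L=K^{2k}$ and $r=\sqrt{hL}$, so that $hL^2\le h^{1/5}$. For $x\in S_k$, $a,b\in[0,L]$ and $|s|\le3$, define $\sigma(s)=\sigma_{x,a,b}(s)$ by

$$\big\langle u\big(rx,h(ax+b+s)\big),\,v(ra/L,hb)\big\rangle=t+h\sigma(s).$$

By (b),

$$|\sigma(s)-s|+|\sigma'(s)-1|\le ChL^2\le Ch^{1/5}.\tag{c}$$

For each rotation $O$, apply Theorem 5.1 with $w=w_0$ to $f(x,y)=F(Ou(rx,hy))$. Pair $Rf(a,b)$ with $G(Ov(ra/L,hb))$ and average over $a,b$ and $O$. The Cauchy–Schwarz inequality and (a) give

$$\Big|\frac1{L^2}\int_0^L\!\!\int_0^L\operatorname{av}_x\int w_0(s)\,m(t+h\sigma(s))\,ds\,da\,db\Big|\le C2^{-k/3}.\tag{d}$$

For small $h$, (c) shows that $\sigma$ is increasing and that its range contains $[-2,2]$. Therefore

$$\int w_0(s)m(t+hs)\,ds=\int_{-3}^3w_0(\sigma(s))\,\sigma'(s)\,m(t+h\sigma(s))\,ds.$$

By (c) again, $|w_0(\sigma(s))\sigma'(s)-w_0(s)|\le Ch^{1/5}$. Together with (d), this yields

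$$\Big|\int w_0(s)m(t+hs)\,ds\Big|\le C(2^{-k/3}+h^{1/5})\le C'h^\beta,\qquad\beta=\frac{\log2}{15\log K}.$$

Lemma 6.1 completes the proof. □

PROOF OF THEOREM 3.2. Clearly (A) implies (B).

Suppose (B) holds. Fix $r\ge2$, a factorization $(\phi,\psi)$ of $\mathscr F_{\rho,r}$ through a space $B$ of nontrivial type, and $n$ with $\tau_n(B)\le1/4$. Let $|t|\le r-1$ and $0<h\le1/(4K^2)$. Let $k\ge1$ be the largest integer with $4hK^{2k}\le1$, and put $L=K^{2k}$. For integers $j\ge1$, define simple functions on $S_k\times[-L,3L]$ by

$$f_j(x,y)=\phi\big(x,\ h\lceil jy\rceil/j,\ 0,\dots,0\big).$$

The arguments of $\phi$ lie in the unit ball. For $a,b\in[0,L]$, let $\psi_{a,b}$ be the functional attached to the ridge function with $\theta=(-ha,1,0,\dots,0)$ and $c=t-hb$. Take $w=w_0$ in Theorem 5.1. By right-continuity and dominated convergence,

$$\langle\psi_{a,b},Rf_j(a,b)\rangle\to\int w_0(s)\rho(t+hs)\,ds\qquad\text{as }j\to\infty.$$

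The limit does not depend on $(a,b)$. By Fatou's lemma and (5.1), its absolute value is at most $C2^{-k/3}\le C'h^\beta$, where $C'$ and $\beta\in(0,1]$ do not depend on $t$ or $h$. Lemma 6.1, applied to a multiple of $\rho$, gives (C).

Suppose (C) holds. Write the members of $\mathscr F_{\rho,r}$ as $f_z$, $z=(\theta,c)$. Then $\|f_z-f_{z'}\|_\infty\le C|z-z'|^\beta$ for some $\beta\in(0,1]$. Choose $2^{-j}$-nets $Z_j$ of the parameter set with at most $C2^{j(d+1)}$ points. Let $\phi(x)$ have the coordinates $f_z(x)$ for $z\in Z_0$ and, for $j\ge1$,

$$2^{j\beta/2}\big(f_z(x)-f_{z'}(x)\big),\qquad z\in Z_j,\ z'\in Z_{j-1},\ |z-z'|\le3\cdot2^{-j}.$$

At level $j$ there are at most $C4^{j(d+1)}$ coordinates, each bounded by $C2^{-j\beta/2}$. So $\phi$ is bounded in $l_q$ for $q>4(d+1)/\beta$, and this space has type 2. Telescoping along nearest net points expresses each $f_z$ as a linear functional of $\phi$ with norm at most $\sum_{j\ge0}2^{-j\beta/2}$. This proves (A). □

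PROOF OF PROPOSITION 1.1. Let $B$ have type 2, with $T=T(B)$. Let $\mathcal S$ be the space of finite sums $u=\sum_lv_l1_{[s_l,\infty)}$ with $v_l\in B$ and $s_l\in\mathbb R$. Define

$$\nu_m(u)=\sup_{t_0\le\dots\le t_m}\frac1m\sum_{l=1}^m\|u(t_l)-u(t_{l-1})\|,\qquad\|u\|_*^2=\sum_{j\ge0}2^{j/2}\nu_{2^j}(u)^2.$$

Then $\nu_{2m}\le\nu_m$, $\sup_t\|u(t)\|\le\|u\|_*$, and $\|v1_{[s,\infty)}\|_*\le2\|v\|$. We show that $\|\cdot\|_*$ has type 2.

First we decompose $u$. Starting to the left of its jumps, record its value whenever it has moved by more than $\nu_m(u)$ from the last recorded value. This happens fewer than $m$ times. The resulting step function $u^{(m)}$ is uniformly within $\nu_m(u)$ of $u$. Moreover $u^{(1)}=0$, and $u^{(m)}=u$ for large $m$. Taking differences along $m=2^k$ gives a finite decomposition

$$u=\sum_{k\ge0}u_k,\qquad u_k\text{ has at most }3\cdot2^k\text{ jumps},\qquad\sup_t\|u_k(t)\|\le2\nu_{2^k}(u).\tag{a}$$

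Next let $z_i\in\mathcal S$ have at most $M\ge1$ jumps each, with $\sup_t\|z_i(t)\|\le a_i$ and $\sum a_i^2=1$. We claim that $Z=\sum\varepsilon_iz_i$ satisfies

$$\big(E\nu_m(Z)^2\big)^{1/2}\le CT(M/m)^{1/q}\qquad\text{for }q=3\text{ and }q=6.\tag{b}$$

Put

$$\omega(t)=\sum_ia_i^2\,\#\{\text{jumps of }z_i\text{ in }(-\infty,t]\}\in[0,M].$$

Then $\sum_i\|z_i(t)-z_i(s)\|^2\le4|\omega(t)-\omega(s)|$. For $l\ge0$, the level sets of $\lfloor2^l\omega\rfloor$ form nested partitions of $\mathbb R$ into at most $2^{l+1}M$ intervals. Let $\pi_l$ send each interval to one of its points.

Set $Z_0=Z\circ\pi_0$ and $Z_l=Z\circ\pi_l-Z\circ\pi_{l-1}$, so that $Z=\sum_lZ_l$ is a finite sum. On each interval $I$ of level $l$, $Z_l$ has a constant value $\zeta_{l,I}$. Type 2 and Kahane's inequality give

$$\big(E\|\zeta_{l,I}\|^q\big)^{1/q}\le CT2^{-l/2}.$$

An increasing sequence enters and leaves each interval at most once. By Hölder's inequality,

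$$\nu_m(Z_l)\le2m^{-1/q}\Big(\sum_I\|\zeta_{l,I}\|^q\Big)^{1/q}.$$

The $L^q$ norm of the right side is at most $CT(M/m)^{1/q}2^{l/q-l/2}$. Summing over $l$ proves (b).

Now let $u^1,\dots,u^p\in\mathcal S$ and $b_k^2=\sum_i\nu_{2^k}(u^i)^2$. Apply (a), and then (b) with $q=3$ for $k\le j$ and $q=6$ for $k>j$. This gives

$$2^{j/4}\Big(E\,\nu_{2^j}\Big(\sum_i\varepsilon_iu^i\Big)^2\Big)^{1/2}\le CT\sum_{k\ge0}2^{-|j-k|/12}\,2^{k/4}b_k.$$

By Young's convolution inequality,

$$E\Big\|\sum_i\varepsilon_iu^i\Big\|_*^2\le CT^2\sum_i\|u^i\|_*^2.$$

So the completion $\tilde B$ of $\mathcal S$ has type 2.

Suppose that a kernel $\langle\psi(\theta),\phi(x)\rangle$ factors through $B$. Its product with $1\{g(x)\le h(\theta)\}$ then factors through $\tilde B$, by

$$\tilde\phi(x)=\phi(x)1_{[g(x),\infty)},\qquad\langle\tilde\psi(\theta),u\rangle=\langle\psi(\theta),u(h(\theta))\rangle.$$

Starting from the constant kernel 1, we obtain every finite product of comparisons. The indicator of a Boolean combination is a linear combination of such products. It therefore factors through a finite direct sum of spaces of type 2. □
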